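# WHAT A SHUFFLER REVEALS ABOUT SILOS: AFFILIATION PRIVACY UNDER LOCAL MINI-BATCH SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether shuffling the locally private reports of a cross-silo federation hides how the records are divided among the silos. With full batches it does so perfectly. With fixed-size local mini-batches it does not, and we determine the leakage. Suppose there are $M$ silos, $N$ records and $k$ reports per round, with local privacy level at most one. The Hellinger distance between the server's views of two partitions then equals the rescaled distance between their heterogeneity kernels, up to constant factors and an additive $O(k^{-1/2})$. Swapping two records costs $\Theta(\alpha/N^2)$ in Rényi divergence at constant local privacy, which is $k$ times less than record-level accounting gives. If each silo consists of a few known cohorts with well-conditioned gradients, $\Theta(M^2\log M)$ rounds are necessary and sufficient to recover the whole partition, however large the silos are. Among independent local sampling rules without repetition, only Poisson sampling hides the partition perfectly.

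## 1 INTRODUCTION

In cross-silo federated learning, a pool of $N=Mn$ records $z_1,\dots,z_N$ is split by a partition $\mathcal D=(D_1,\dots,D_M)$ of $[N]$ into silos of size $n$. The silos jointly minimize

$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\frac1n\sum_{a\in D_m}f(x;z_a).\tag{1.1}$$

Anonymous (n.d.) solves (1.1) with an **untrusted server** by combining local sampling with a **shuffler**. In each round, every silo draws $B$ of its records and applies a locally differentially private (LDP) randomizer to their gradients. The shuffler then mixes the $k=MB$ reports. One contribution of that work is to allow mini-batches, $B<n$, where the closest earlier methods needed $B=n$.

Its guarantee concerns the content of one record. We study the **affiliation** of records, that is, the partition $\mathcal D$ itself. The objective $F$ does not depend on $\mathcal D$, so the server has no need to learn it. Yet $\mathcal D$ is sensitive: it says which patients share a clinic, and what each clinic's case mix is.

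One might expect the shuffler to erase $\mathcal D$. Every silo takes part in every round, every record is sampled with the same probability $\gamma=B/n$, and no report names its sender. For $B=n$ the view indeed depends only on the pool. For $B<n$, however, records in one silo compete for the same $B$ slots. This negative correlation survives both the randomizer and the shuffler. We ask:

> *What does the server learn about the partition, and how many rounds does it need?*

**Table 1:** Leakage in one round, without absolute constants. The Rényi bounds are shown for $\epsilon_0\ge1$, $\gamma\le0.1$ and $k\ge C\epsilon_0e^{\epsilon_0}$, and the Hellinger bounds for $\epsilon_0\le1$. The distance $\Delta$ is given in Definition 2.3.

| Change to the partition | Reference | Upper bound | Lower bound |
|---|---|---|---|
| One swap (Rényi) | Anonymous (n.d.), Lemma 2.7, with group privacy | $\alpha k e^{\epsilon_0}/N^2$ | none |
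| One swap (Rényi) | **Theorem 4.2** | $\alpha e^{2\epsilon_0}/N^2$ | $\alpha e^{2\epsilon_0}/N^2$ in the worst case |
| Arbitrary, $B=1$ (Hellinger) | from Han & Niles-Weed (2024) | $\epsilon_0^2$ | none |
| Arbitrary, any $B$ (Hellinger) | **Theorem 4.1** | $\Delta+k^{-1/2}$ | $\Delta$ for every instance |

**Related work.** Amplification by shuffling (Balle et al., 2019; Feldman et al., 2021) and its combination with local sampling (Girgis et al., 2021; Anonymous, n.d.) bound the effect of changing the pool. So does the study of stratified sampling by Bun et al. (2022). Here the pool stays fixed, and its first-order effect cancels. We borrow from the shuffling literature the idea of writing each report as a mixture with a common "blanket" distribution.

Affiliation has been attacked in other settings. Hu et al. (2021) use individual model updates, and Lam et al. (2021) use varying participation. Marchand et al. (2023) group samples by client from noiseless aggregates of locally trained networks. Our attack works with full participation, LDP noise and no local training.

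The closest mathematical work is on permutation mixtures, which are our views with $B=1$. Han & Niles-Weed (2024) and Liang & Han (2025) bound their distance from an i.i.d. law through a channel overlap matrix, which has the same nontrivial spectrum as our kernel. The former also bound the effect of replacing one component. These bounds do not become small when two partitions have nearly equal kernels. Central limit theorems for Poisson multinomials (Daskalakis et al., 2016) do compare laws with equal covariance, but their error grows with the alphabet size. The covariance deficit caused by stratification is classical, and Shvets (2026) uses it in shuffle asymptotics.

**Contributions.**

- We show that the leakage is governed by one object, the between-silo covariance of the report distributions. The bounds hold for every report space and batch size (Theorem 4.1).
- We find the worst-case Rényi privacy of a swap up to constants, in all parameters (Theorem 4.2).
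- We give an attack on the mini-batch method of Anonymous (n.d.) that uses only the sum of the reports, and we show that its round complexity is optimal (Theorem 4.3).
- We characterize the local sampling rules that leak nothing (Theorem 4.4).

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int dP^\alpha dQ^{1-\alpha}$. Throughout, $M\ge2$, $1\le B<n$, $\epsilon_0>0$, and

$$\gamma=\frac Bn,\qquad k=MB,\qquad \kappa=\frac{n-B}{n-1},\qquad t=\tanh\frac{\epsilon_0}2 .$$

## 2 PRELIMINARIES

To isolate the partition, we let the server know the pool.

**Definition 2.1 (One round).** An $\epsilon_0$-LDP randomizer is a family $(W_a)_{a\in[N]}$ of probability measures with $W_a\le e^{\epsilon_0}W_b$ for all $a,b$. Each silo independently draws a uniform $B$-subset of its records, and $S$ is the union of these subsets. Each $a\in S$ sends an independent report with law $W_a$. The server sees the reports in uniformly random order. We write $P_{\mathcal D}$ for the law of this view.

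Over several rounds, the server may choose the randomizer as a function of its past views. This covers MB-PSGM, the mini-batch method of Anonymous (n.d.). There a sampled record sends two reports, which together form one $2\epsilon_0$-LDP report. Shuffling the two halves separately is post-processing.

**Definition 2.2 (Affiliation privacy).** A *swap* exchanges two records between two silos. A protocol is $(\alpha,\rho)$-affiliation private if its views under any two partitions that differ by a swap have $\mathrm D_\alpha\le\rho$.

**Definition 2.3 (Heterogeneity kernel).** Let $\nu=\frac1N\sum_aW_a$, $h_a=dW_a/d\nu-1$, and $\bar h_m=\frac1n\sum_{a\in D_m}h_a$. Define

$$\Sigma_{\mathcal D}=\frac1M\sum_{m=1}^M\bar h_m\otimes\bar h_m,\qquad \Delta=\kappa\,\|\Sigma_{\mathcal D}-\Sigma_{\mathcal D'}\|_{L^2(\nu\otimes\nu)} .$$

Unmarked norms of functions are $L^2$ norms with respect to powers of $\nu$. The kernel enters through the following identity.

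**Lemma 2.4.** Let $h_1,\dots,h_N$ be any vectors with sum zero. Define $\Sigma_{\mathcal D}$ from them as above, and let $\Lambda=\frac1N\sum_ah_a\otimes h_a$. Then

$$\mathbb E\sum_{a\ne b\in S}h_a\otimes h_b=-k\big(\kappa\Sigma_{\mathcal D}+(1-\kappa)\Lambda\big).$$

*Proof.* Two records in different silos are both sampled with probability $\gamma^2$. In the same silo the probability is $\gamma(1-\kappa)=\gamma^2-\gamma\kappa/n$. So the left side equals $\gamma^2(\sum_ah_a)^{\otimes2}-\frac{\gamma\kappa}n\sum_m(n\bar h_m)^{\otimes2}-\gamma(1-\kappa)\sum_ah_a^{\otimes2}$. ∎

## 3 METHODS

MB-PSGM uses the randomizer of Duchi et al. (2018). Given a gradient $g$ scaled to the unit ball of $\mathbb R^d$, it draws a unit vector $v$ with density $1+t\|g\|\operatorname{sign}\langle v,g\rangle$ relative to the uniform law. It reports $y=\sqrt d\,v/(c_dt)$, where $c_d\in[\sqrt{2/\pi},1]$ is the mean of $\sqrt d\,|v_1|$ under the uniform law. Thus $\mathbb Ey=g$ and $\mathbb Eyy^\top=I/(c_dt)^2$. We call this the *sphere randomizer*.

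We state the attack for a model in which each silo serves a few subpopulations.

**Assumption 3.1 (Cohorts).** The pool consists of $K=M\ell$ known cohorts of $n/\ell$ identical records each, where $\ell\ge2$. Every silo is a union of $\ell$ cohorts. The unknown *grouping* is the unordered partition $\{J_1,\dots,J_M\}$ of $[K]$.

Let the columns of $\Gamma_r\in\mathbb R^{d\times K}$ be the scaled cohort gradients in round $r$. They may depend on earlier rounds, and the server can compute them. Algorithm 1 estimates the matrix $A$ with $A_{ij}=1$ if cohorts $i,j$ share a silo and $A_{ij}=0$ otherwise. It then finds a rough grouping and refines it, as is usual in community detection (Abbe et al., 2016).

---
**Algorithm 1** Grouping from aggregates

**input** matrices $\Gamma_r$ and sums $Y_r$ of the $k$ gradient reports, for $r=1,\dots,R$ with $R$ even

1. For each $r$, set $Z_r=k^{-1/2}\big(\Gamma_r^{+}Y_r-\frac kK\mathbf 1\big)$, where $\Gamma_r^+$ is the pseudoinverse, and
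$$\hat A_r=\frac{M\ell^2}{\kappa}\Big(\frac{(\Gamma_r^\top\Gamma_r)^{-1}}{(c_dt)^2}-\frac{1-\kappa}{K}I-Z_rZ_r^\top\Big).$$
2. Let $\hat A$ and $\hat A'$ be the averages of $\hat A_r$ over the first and second halves of the rounds.
3. Find a partition of $[K]$ into $\ell$-sets $\hat J_m$ with $\mathbf 1_{\hat J_m}^\top\hat A\,\mathbf 1_{\hat J_m}\ge0.9\ell^2$ for all $m$. Fail if there is none.

**output** the sets $\{i:\ e_i^\top\hat A'\mathbf 1_{\hat J_m}>\ell/2\}$ for $m\in[M]$

---

Step 3 is an exhaustive search. We count only rounds.

## 4 MAIN RESULTS

The first theorem says what leaks. Proofs are in Appendix A.

**Theorem 4.1 (Leakage of the partition).** Let $\epsilon_0\le1$. For every $\epsilon_0$-LDP randomizer and any two partitions $\mathcal D,\mathcal D'$ of the pool,

$$c\,\Delta\le H(P_{\mathcal D},P_{\mathcal D'})\le C\big(\Delta+k^{-1/2}\big).$$

If $\Delta\ge k^{-1/2}$, it therefore takes $\Theta(\Delta^{-2})$ rounds of this randomizer to tell the two partitions apart. Partitions with equal kernels take $\Omega(k)$ rounds, even if they have no silo in common. For $B\le n/2$, the batch size changes $\Delta$ by a factor of at most two.

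For the sphere randomizer, the map $h\mapsto\int\sqrt d\,v\,h\,d\nu$ has norm at most $\sqrt2$ and sends $\bar h_m$ to $c_dt(\nabla F_m-\nabla F)$. So the kernel contains the gradient heterogeneity matrix $\frac1M\sum_m(\nabla F_m-\nabla F)^{\otimes2}$.

The term $k^{-1/2}$ cannot be improved in general. Take $n=4$, $B=1$, $3\mid M$, and randomized response on $\pm1$ with $\epsilon_0=1$. Let the silo means $\mu_m$ repeat the pattern $(1,-\frac12,-\frac12)$ under $\mathcal D$, and its negative under $\mathcal D'$. The pools agree and $\Delta=0$. The characteristic functions $\prod_m(\cos\theta+it\mu_m\sin\theta)$ of the two sums are complex conjugates. At $\theta=k^{-1/2}$ they have modulus $\Theta(1)$ and argument of size $\Theta(k^{-1/2})$, so $H\ge ck^{-1/2}$.

For a single swap, $\Delta$ is far below $k^{-1/2}$. The next theorem treats this case without an additive term and allows large $\epsilon_0$. Put

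$$\lambda=ke^{-\epsilon_0},\qquad\mu=\frac{(1-\gamma)(e^{\epsilon_0}-1)^2}{Ne^{\epsilon_0}},\qquad\epsilon_1=\log\big(1+\gamma(1-\gamma)(e^{\epsilon_0}-1)^2\big).$$

**Theorem 4.2 (Privacy of a swap).** There is an absolute constant $c_0>0$ such that the following hold for $1<\alpha\le\alpha_*:=2+c_0\lambda/\epsilon_1$.

(a) If $\epsilon_0\le2+c_0\lambda$, one round with any $\epsilon_0$-LDP randomizer is $(\alpha,C\alpha\mu^2)$-affiliation private.

(b) If $\epsilon_0\le1$ and $\mathcal D'$ arises from $\mathcal D$ by a swap between silos $m$ and $m'$, then
$$\mathrm D_\alpha(P_{\mathcal D'}\|P_{\mathcal D})\le C\alpha\,\frac{(1-\gamma)^2\epsilon_0^2}{N^2}\Big(\|\bar h_m-\bar h_{m'}\|^2+\frac{\epsilon_0^2}{n-B}\Big).$$

(c) If $\lambda\ge1$, there are a binary pool, a partition and a swap for which randomized response gives $\mathrm D_\alpha(P_{\mathcal D'}\|P_{\mathcal D})\ge c\alpha\mu^2$.

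Part (a) improves on record-level accounting by the factor $\lambda$. For $\epsilon_0\le2$ we have $\alpha_*\ge2+c/\mu$ and $\mu\le C/N$. By composition and conversion (Mironov, 2017), $R\ge C\log(1/\delta)$ adaptive rounds are then $(\epsilon,\delta)$-differentially private with respect to swaps, where $\epsilon=O(R\mu^2+\mu\sqrt{R\log(1/\delta)})$.

So one person's affiliation is protected for order $N^2$ rounds. The composition of the silos is exposed much sooner.

**Theorem 4.3 (Rounds to recover the partition).** Let Assumption 3.1 hold and let $\epsilon_0\le1$.

(a) Suppose the sphere randomizer is used and $\Gamma_r^\top\Gamma_r\succeq\sigma^2I$ in every round. Algorithm 1 outputs the grouping with probability at least $1-\beta$ whenever
$$R\ge \frac{C\,M^2\ell^3\log(K/\beta)}{\kappa^2\sigma^4\epsilon_0^4}.$$

(b) Let $B\le n/2$ and $K\ge C$. Suppose a server recovers every grouping with probability at least $1/2$ from its full view. With the sphere randomizer and $\Gamma_r^\top\Gamma_r=I$, it needs $R\ge cM^2\ell^3\epsilon_0^{-4}\log K$ rounds. With arbitrary, adaptively chosen $\epsilon_0$-LDP randomizers, it needs $R\ge cM^2\ell^2\epsilon_0^{-4}\log K$ rounds.

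For constant $\ell,\sigma,\epsilon_0$ and $B\le n/2$, the answer is $\Theta(M^2\log M)$ rounds, with no dependence on $n$, $B$ or $d$. In this regime a server that designs its own randomizers gains only a constant factor over one that passively records the aggregates.

This is consistent with record-level privacy. If $n\to\infty$ with the other parameters fixed, subsampling drives the record-level $\epsilon$ of these rounds to zero, while the attack still succeeds.

Finally, we ask which sampling rules avoid the leak. Store the pool in $N$ positions, $n$ per silo. Let each silo draw a finite multiset of its positions, independently of the data and of the other silos. The rules may differ between silos. Let $\xi_j$ be the number of times position $j$ is drawn. The server sees only the shuffled reports.

**Theorem 4.4 (Perfect hiding).** For every $\epsilon_0$-LDP randomizer, the view has the same law under all arrangements of the pool in the positions, if and only if $\xi_1,\dots,\xi_N$ are i.i.d. For rules without repetition, this means Poisson sampling with a common rate.

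Poisson sampling at rate $\gamma$ costs little. The sum of the reports divided by $k$ is still an unbiased gradient estimate, with variance at most $\max_a\mathbb E\|y_a\|^2/k$.

If all silos must send equally many messages, they can truncate and pad with dummy reports, a device used for record-level privacy by Chua et al. (2024); see also Feldman et al. (2026). By Bernstein's inequality, a capacity of $B+C(\sqrt{B\log(MR/\delta)}+\log(MR/\delta))$ is exceeded somewhere with probability at most $\delta$. Otherwise the number of dummies depends only on the total sample size. The whole view is thus within total variation $\delta$ of a law that does not depend on $\mathcal D$.

## 5 CONCLUSION AND FUTURE WORK

With fixed-size local mini-batches, shuffled reports reveal the heterogeneity kernel of the federation. This says very little about one record, but it can expose the composition of every silo. Poisson sampling removes the leak.

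Several limitations remain. Theorem 4.1 is proved only for $\epsilon_0\le1$. The attack assumes that the cohort gradients are known. For arbitrary randomizers, the bounds in Theorem 4.3 differ by a factor $\ell$. Our privacy bounds do not cover local steps, in which an identified silo reports directly to the server.

## REFERENCES

E. Abbe, A. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

Anonymous. Efficient private federated non-convex optimization with shuffled model. Under double-blind review, n.d.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, and J. Sarathy. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. *FORC*, 2022.

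L. Chua et al. Scalable DP-SGD: Shuffling vs. Poisson subsampling. *NeurIPS*, 2024.

C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. *STOC*, 2016.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. *FOCS*, 2021.

V. Feldman, A. McMillan, and K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.

A. Girgis, D. Data, S. Diggavi, P. Kairouz, and A. T. Suresh. Shuffled model of differential privacy in federated learning. *AISTATS*, 2021.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

H. Hu et al. Source inference attacks in federated learning. *ICDM*, 2021.

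M. Lam et al. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. arXiv:2106.06089, 2021.

Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

T. Marchand et al. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. arXiv:2306.07644, 2023.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

## A APPENDIX

### A.1 AUXILIARY RESULTS

**Lemma A.1** (Hoeffding, 1963, applied to each silo). If $|x_a|\le b$ for all $a$, then $\sum_{a\in S}x_a-\gamma\sum_ax_a$ is centered and sub-Gaussian with variance proxy $kb^2$.

**Lemma A.2** (Group privacy; Bun et al., 2018). Suppose $\mathrm D_\alpha\le\alpha\rho$ for every swap and all $1<\alpha\le\alpha_*$. Then partitions that differ by $s$ swaps have $\mathrm D_\alpha\le\alpha s^2\rho$ for $1<\alpha<\alpha_*/s$.

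### A.2 PROOF OF THE LEAKAGE CHARACTERIZATION

*Proof of Theorem 4.1.* Since $\epsilon_0\le1$, we have $e^{-1}\le1+h_a\le e$. Also $\int h_a\,d\nu=0$ and $\sum_ah_a=0$.

**Lower bound.** Let $\Psi=\kappa(\Sigma_{\mathcal D'}-\Sigma_{\mathcal D})$ and $U=\sum_{i\ne j}\Psi(y_i,y_j)$. The kernel $\Psi$ is $\nu$-centered in each argument. Hence $\mathbb E[U\mid S]=\sum_{a\ne b\in S}\langle\Psi,h_a\otimes h_b\rangle$, and Lemma 2.4 gives

$$\mathbb E_{\mathcal D}U-\mathbb E_{\mathcal D'}U=k\Delta^2.$$

Put $\Phi=\sum_{a\in S}h_a$. Given $S$ the reports are independent, so $U$ has a Hoeffding decomposition into three orthogonal parts.

- The constant part has absolute value at most $\Delta(\|\Phi\|^2+4k)$.
- The linear part is the centered version of $2\sum_{a\in S}\langle\Psi(y_a,\cdot),\Phi-h_a\rangle$. Its variance is at most $4ek\Delta^2(\|\Phi\|+2)^2$.
- The degenerate part has variance at most $2e^2k^2\Delta^2$.

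By Jensen's inequality and Lemma A.1, $\mathbb E\|\Phi\|^4\le\int\mathbb E\Phi(y)^4d\nu(y)\le Ck^2$. So $\mathbb EU^2\le Ck^2\Delta^2$ under both partitions. Cauchy–Schwarz gives $|\mathbb E_PU-\mathbb E_QU|\le H(P,Q)\sqrt{2\mathbb E_PU^2+2\mathbb E_QU^2}$, and therefore $H\ge c\Delta$.

**Upper bound.** We may assume $k\ge100$. We join the two views by a sine–cosine path, as in Gaussian interpolation. Along this path the first-order terms vanish and the second-order terms cancel up to $\Delta$.

*Step 1: polynomials as signed views.* Let $q=2/3$ and $V_a=(1+h_a/q)\nu$. This is a probability measure with positive density, and $W_a=(1-q)\nu+qV_a$.

The products $X^I=\prod_{a\in I}(1+w_a)$, over multisets $I$ of records, form a basis of $\mathbb R[w_1,\dots,w_N]$. Write $\preceq$ for coefficientwise comparison in this basis. Define a linear map $\mathcal S$ as follows. If $|I|\le k$, shuffle one draw from $V_a$ for each $a\in I$ together with $k-|I|$ draws from $\nu$, and let $\mathcal S(X^I)$ be the density of the result relative to $\nu^{\otimes k}$. If $|I|>k$, let $\mathcal S(X^I)=0$.

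For $T$ homogeneous of degree $j$ in $w$, let $\hat T$ be the kernel obtained by replacing each monomial $w_{a_1}\cdots w_{a_j}$ with the symmetrization of $h_{a_1}\otimes\cdots\otimes h_{a_j}$. We claim that

$$\int\frac{\mathcal S(TX^I)^2}{\mathcal S(X^I)}\,d\nu^{\otimes k}\le Ck^{-j}\|\hat T\|^2\qquad\text{for }1\le j\le4,\ |I|\le0.96k.\tag{A.1}$$

To see this, put $J=k-|I|\ge0.04k$ and expand $w_a=(1+w_a)-1$. Each factor $w_a$ replaces one of the $J$ copies of $\nu$ by $V_a-\nu=q^{-1}h_a\nu$. Symmetrizing over these $J$ coordinates does not change the shuffled measure. So $\mathcal S(TX^I)$ is obtained by shuffling the product measure that defines $\mathcal S(X^I)$, weighted by

$$Z=q^{-j}\binom Jj^{-1}\sum_{E\subset[J],\,|E|=j}\hat T(y_E).$$

Thus $\mathcal S(TX^I)/\mathcal S(X^I)$ is the conditional expectation of $Z$ given the shuffled view. The summands of $Z$ are orthogonal, because $\hat T$ is centered in each argument. Hence $\mathbb EZ^2=q^{-2j}\binom Jj^{-1}\|\hat T\|^2$, and Jensen's inequality gives (A.1).

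*Step 2: differentiating the sample.* For $0\le u\le q$, let $x_a=1+uw_a$ and

$$G=G_{\mathcal D}(u)=\mathbb E\prod_{a\in S}x_a.$$

Since $x_a=(1-u)+u(1+w_a)$, we have $G=\mathbb EX^I$, where $I$ keeps each element of $S$ independently with probability $u$. In particular $G_{\mathcal D}(0)=1$, and $\mathcal S(G_{\mathcal D}(q))$ is the density of $P_{\mathcal D}$.

As a polynomial in $x$, $G$ is multi-affine. In the variables of each silo it is symmetric and homogeneous of degree $B$. Writing $\partial_a=\partial/\partial x_a$, we get for distinct $a,b\in D_m$

$$\partial_aG-\partial_bG=-u(w_a-w_b)\,\partial_a\partial_bG,\qquad\sum_{a\in D_m}\partial_aG=BG-u\sum_{a\in D_m}w_a\partial_aG.$$

Let $\bar w_m$ be the mean of $w$ on $D_m$. In $dG/du=\sum_aw_a\partial_aG$, split $w_a=(w_a-\bar w_m)+\bar w_m$ and use

$$\sum_{a\in D_m}(w_a-\bar w_m)\partial_aG=\frac1{2n}\sum_{a,b\in D_m}(w_a-w_b)(\partial_aG-\partial_bG).$$

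With $T_0=\gamma\sum_aw_a$, this yields

$$\frac{dG}{du}=T_0G-u\sum_m\Big[\sum_{a\in D_m}\bar w_mw_a\,\partial_aG+\frac1{2n}\sum_{a\ne b\in D_m}(w_a-w_b)^2\,\partial_a\partial_bG\Big]=T_0G-u\sum_\iota c_\iota T_\iota G_\iota .$$

Here $\iota$ ranges over single records and over ordered pairs within a silo, and

$$c_a=\gamma,\quad T_a=\bar w_mw_a,\quad c_{ab}=\frac{\gamma(1-\kappa)}{2n},\quad T_{ab}=(w_a-w_b)^2,\quad G_\iota=\mathbb E\Big[\prod_{a\in S\setminus\iota}x_a\,\Big|\,\iota\subset S\Big].$$

Pairs are omitted if $B=1$. We have $\sum_\iota c_\iota\le2k$. For $T_{\mathcal D}=\sum_\iota c_\iota T_\iota$, direct summation gives

$$\hat T_0=0,\qquad\hat T_{\mathcal D}=k\Sigma_{\mathcal D}+k(1-\kappa)(\Lambda-\Sigma_{\mathcal D})=k\big(\kappa\Sigma_{\mathcal D}+(1-\kappa)\Lambda\big).\tag{A.2}$$

Next we compare $G_\iota$ with $G$. Let $\iota\subset D_m$, and draw $S$ without conditioning. Form $S_0\subset S$ by replacing $S\cap D_m$ with a uniform $(B-|\iota|)$-subset of $(S\cap D_m)\setminus\iota$. By symmetry this subset is uniform in $D_m\setminus\iota$, so $G_\iota=\mathbb E\prod_{a\in S_0}x_a$. Consequently

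$$G_\iota-G=-\mathbb E\Big[\Big(\prod_{a\in S\setminus S_0}x_a-1\Big)\prod_{a\in S_0}x_a\Big],\qquad G_\iota\preceq(1-u)^{-2}G\preceq9G.\tag{A.3}$$

Since $|S\setminus S_0|\le2$, the inner bracket is a sum of at most three monomials in $w$. They have degree one or two and coefficients in $[0,1]$.

*Step 3: interpolation.* For $\theta\in[0,\pi/2]$, put $u=q\cos\theta$, $u'=q\sin\theta$, and

$$G_\theta=G_{\mathcal D}(u)\,G_{\mathcal D'}(u'),\qquad p_\theta=\mathcal S(G_\theta)>0.$$

The endpoints $p_0$ and $p_{\pi/2}$ are the densities of the two views. Let $\mathcal R_{\mathcal D}=\sum_\iota c_\iota T_\iota(G_\iota-G)$, and define $\mathcal R_{\mathcal D'}$ likewise at $u'$. Step 2 gives

$$\frac{dG_\theta}{d\theta}=(u-u')T_0G_\theta+uu'(T_{\mathcal D}-T_{\mathcal D'})G_\theta+uu'\big(\mathcal R_{\mathcal D}G_{\mathcal D'}(u')-\mathcal R_{\mathcal D'}G_{\mathcal D}(u)\big).\tag{A.4}$$

By (A.3), the right side is a sum of terms $\zeta\,\mathbb E[TX^I]$ with $\sum|\zeta|\le Ck$. In each term, $(T,I)$ is a random pair with $\mathbb EX^I\preceq9G_\theta$, and $T$ is homogeneous in $w$ with coefficients of absolute sum at most $C$. In the first two terms, $T$ is $T_0/k$ and $(T_{\mathcal D}-T_{\mathcal D'})/k$. In all the others, $T$ has degree three or four.

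Apply $\mathcal S$ to (A.4) and write $dp_\theta/d\theta=g_\theta+r_\theta$. Here $g_\theta$ collects the contributions with $|I|\le0.96k$, and $r_\theta$ collects the rest.

Under the weights $G_\theta$, the size $|I|$ is a sum of $2k$ independent Bernoulli variables with total mean $k(u+u')\le\sqrt2\,qk<0.95k$. So $|I|>0.96k$ has probability at most $9e^{-ck}$ in every term. Also $\|\mathcal S(TX^I)\|_1\le C$ for all $I$. Hence $\|r_\theta\|_1\le Cke^{-ck}$.

For each term of $g_\theta$, with expectations restricted to $|I|\le0.96k$, Cauchy–Schwarz gives

$$\big(\mathbb E\,\mathcal S(TX^I)\big)^2\le9p_\theta\,\mathbb E\,\frac{\mathcal S(TX^I)^2}{\mathcal S(X^I)}.$$

Now use (A.1) and (A.2). The first term of (A.4) contributes zero. The second has $j=2$ and $\|\hat T\|=\Delta$, since $\Lambda$ depends only on the pool. The others have $j\ge3$ and $\|\hat T\|\le C$. By Minkowski's inequality,

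$$\|g_\theta/\sqrt{p_\theta}\|\le Ck\cdot k^{-1}\Delta+Ck\cdot k^{-3/2}=C(\Delta+k^{-1/2}).$$

Finally, let $\bar p_\theta=p_\theta+\int_0^{\pi/2}|r_s|\,ds-\int_0^\theta r_s\,ds$. Then $\bar p_\theta\ge p_\theta$ and $d\bar p_\theta/d\theta=g_\theta$, so

$$\|\sqrt{\bar p_0}-\sqrt{\bar p_{\pi/2}}\|\le\frac12\int_0^{\pi/2}\|g_\theta/\sqrt{p_\theta}\|\,d\theta\le C(\Delta+k^{-1/2}).$$

At both endpoints, $\|\sqrt{\bar p_\theta}-\sqrt{p_\theta}\|^2\le\|\bar p_\theta-p_\theta\|_1\le Cke^{-ck}\le C/k$. The triangle inequality completes the proof. ∎

### A.3 PROOF OF THE SWAP BOUNDS

*Proof of Theorem 4.2.* We use the elementary relations

$$\mu/4\le\gamma(1-\gamma)t^2/\lambda\le\mu,\qquad\gamma(1-\gamma)t^2\le2\epsilon_1.\tag{A.5}$$

It suffices to treat $\alpha\ge2$. Smaller orders follow from monotonicity in (a) and (b), and from Pinsker's inequality in (c).

**Reduction to two reports.** Let $D_1=A_1\cup\{a\}$ and $D_2=A_2\cup\{b\}$, and let $\mathcal D'$ exchange $a$ and $b$. Silo $i\in\{1,2\}$ can generate its sample in two stages. It first draws a uniform $(B-1)$-subset $S_i$ of $A_i$. It then adds the record outside $A_i$ with probability $\gamma$, and a uniform element of $A_i\setminus S_i$ otherwise.

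Condition on $S_1$, $S_2$ and the samples of the other silos. This fixes $k-2$ records. Let $U_i$ be the average of $W$ over $A_i\setminus S_i$, and let $\omega=\frac14(W_a+W_b+U_1+U_2)$.

The report law of each fixed record dominates $e^{-\epsilon_0}\omega$. We may therefore generate its report from $\omega$ with probability $e^{-\epsilon_0}$, and from a residual law otherwise. Condition also on these choices and on the residual reports. Everything conditioned on has the same law under both partitions.

The view is now a post-processing of a shuffle of $J\sim2+\mathrm{Bin}(k-2,e^{-\epsilon_0})$ reports. Let $Q$ and $P$ be the densities of this shuffle relative to $\omega^{\otimes J}$ under $\mathcal D$ and $\mathcal D'$. Define

$$q_1=\frac{d(\gamma W_a+(1-\gamma)U_1)}{d\omega},\quad q_2=\frac{d(\gamma W_b+(1-\gamma)U_2)}{d\omega},\quad\phi=\frac{d(W_a-W_b)}{d\omega},\quad\psi=\frac{d(U_1-U_2)}{d\omega}.$$

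In $P-Q$, the terms with weights $\gamma^2$ and $(1-\gamma)^2$ cancel after symmetrization. This leaves

$$Q=\frac{\sum_{i\ne j}q_1(y_i)q_2(y_j)}{J(J-1)},\qquad P-Q=\frac{\gamma(1-\gamma)}{J(J-1)}\,Z,\qquad Z=\sum_{i\ne j}\phi(y_i)\psi(y_j).\tag{A.6}$$

Any two mixtures of the report laws are within a factor $e^{\epsilon_0}$ of each other. Hence $e^{-\epsilon_0}\le q_i\le4$ and $|\phi|,|\psi|\le4t$. Also $|\phi|\le(e^{\epsilon_0}-1)q_1$ and $|\psi|\le(e^{\epsilon_0}-1)q_2$, which gives $P/Q\le e^{\epsilon_1}$.

Apply data processing, joint convexity of $P^\alpha Q^{1-\alpha}$, and Taylor's formula for $(1+x)^\alpha$. They give

$$\mathrm D_\alpha(P_{\mathcal D'}\|P_{\mathcal D})\le\frac\alpha2\,\mathbb E\,\Xi,\qquad\Xi=\frac{(P-Q)^2}{Q}\max\{1,P/Q\}^{\alpha-2},\tag{A.7}$$

where the $y_i$ are i.i.d. from $\omega$. Fix $S_1,S_2$ and set $v=\|\phi\|_{L^2(\omega)}^2\|\psi\|_{L^2(\omega)}^2$. We show that

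$$\mathbb E[\Xi\mid S_1,S_2]\le C\gamma^2(1-\gamma)^2v/\lambda^2.\tag{A.8}$$

**The atypical event.** Let $\mathcal B=\{J<\lambda/2\}\cup\{Q<1/2\}$. Chernoff's bound gives $\mathbb P(J<\lambda/2)\le e^{-\lambda/8}$. Given $J$, the variable $Q$ has mean one and changes by at most $32/J$ when one coordinate changes. McDiarmid's inequality therefore gives $\mathbb P(\mathcal B\mid y_1,y_2)\le Ce^{-c_1\lambda}$ for an absolute $c_1>0$.

Since $Z^2\le J(J-1)\sum_{i\ne j}\phi(y_i)^2\psi(y_j)^2$, symmetry yields

$$\mathbb E[(P-Q)^2\mathbf 1_{\mathcal B}]\le C\gamma^2(1-\gamma)^2v\,e^{-c_1\lambda}.$$

Moreover $\Xi\le(P-Q)^2e^{2\epsilon_0+(\alpha-2)\epsilon_1}\le(P-Q)^2e^{4+3c_0\lambda}$. If $c_0\le c_1/6$, the contribution of $\mathcal B$ satisfies (A.8).

**The typical event.** Off $\mathcal B$ we have $\Xi\le2(P-Q)^2e^{2(\alpha-2)|P-Q|}$. Fix $J\ge\lambda/2$. For a uniform random subset $E\subset[J]$,

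$$Z=4\,\mathbb E_E\Big[\sum_{i\in E}\phi(y_i)\sum_{j\notin E}\psi(y_j)\Big],$$

and for fixed $E$ the two sums are independent. For $r\ge2$, symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\sum_{i\in E}\phi(y_i)\Big|^r\le(2\sqrt r)^r\,\mathbb E\Big(\sum_{i\le J}\phi(y_i)^2\Big)^{r/2}\le(2\sqrt r)^r(16t^2J)^{r/2-1}J\|\phi\|^2_{L^2(\omega)}.$$

The same bound holds for $\psi$. By Jensen's inequality,

$$\mathbb E|P-Q|^r\le\big(Cr\gamma(1-\gamma)/J\big)^r\,t^{2(r-2)}v.$$

Expanding the exponential bounds the contribution by

$$\frac{C\gamma^2(1-\gamma)^2v}{J^2}\sum_{j\ge0}\frac{(j+2)^{j+2}}{j!}\Big(\frac{C(\alpha-2)\gamma(1-\gamma)t^2}{J}\Big)^j.$$

By (A.5), the last ratio is at most $4Cc_0$. For small $c_0$ the series is bounded, which proves (A.8).

**Parts (a) and (b).** Part (a) follows from (A.7), (A.8), (A.5) and $v\le(4t)^4$.

For (b), we have $\omega\ge\nu/e$, so $\|\psi\|^2_{L^2(\omega)}\le e\|d(U_1-U_2)/d\nu\|^2$. The function $dU_i/d\nu-1$ is the average of $h$ over a uniform $(n-B)$-subset of $A_i$. Since $|h|\le2\epsilon_0$, its mean is within $C\epsilon_0/n$ of $\bar h_i$, and its variance is at most $C\epsilon_0^2/(n-B)$. Hence

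$$\mathbb Ev\le C\epsilon_0^2\Big(\|\bar h_1-\bar h_2\|^2+\frac{\epsilon_0^2}{n-B}\Big).$$

Together with $\gamma/\lambda\le e/N$, this gives (b).

**Part (c).** Give the records of $D_1$ the bit $1$ and all other records the bit $0$. Flip each bit with probability $p=1/(1+e^{\epsilon_0})$. Then $U_1=W_a$ and $U_2=W_b$. Let $\varphi_0,\varphi_1$ be the characteristic functions of a report on inputs $0$ and $1$. By the cancellation in (A.6), the characteristic functions of the sum of the reports under the two partitions differ by

$$\gamma(1-\gamma)(\varphi_1-\varphi_0)^2\,\varphi_1^{B-1}\varphi_0^{k-B-1}.$$

Choose $\theta$ with $|e^{i\theta}-1|^2=1/\lambda$. Then $|\varphi_1-\varphi_0|^2=t^2/\lambda$ and $|\varphi_0|^2=|\varphi_1|^2=1-p(1-p)/\lambda\ge1-1/k$. The total variation distance between the views therefore satisfies

$$\mathrm{TV}\ge\frac{e^{-1/2}\gamma(1-\gamma)t^2}{2\lambda}\ge\frac\mu{14}.$$

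For $\alpha\ge2$ and $x\ge-1$, we have $(1+x)^\alpha\ge1+\alpha x+\binom\alpha2x_+^2$. Apply this to $x=dP_{\mathcal D'}/dP_{\mathcal D}-1$, for which $\mathbb E_{\mathcal D}x_+=\mathrm{TV}$. We get

$$\mathrm D_\alpha(P_{\mathcal D'}\|P_{\mathcal D})\ge\frac1{\alpha-1}\log\Big(1+\binom\alpha2\frac{\mu^2}{196}\Big).$$

By (A.5) and $\lambda\ge1$, we have $\alpha_*\mu\le2+8c_0$. So the right side is at least $c\alpha\mu^2$. ∎

### A.4 PROOF OF THE RECOVERY BOUNDS

*Proof of Theorem 4.3(a).* Condition on the rounds before $r$. For a record $a$ in cohort $i$, the vector $X_a=\Gamma_r^+y_a$ has mean $e_i$ and second moment $(\Gamma_r^\top\Gamma_r)^{-1}/(c_dt)^2$. Also $Z_r=k^{-1/2}\sum_{a\in S}(X_a-\mathbf 1/K)$.

Apply Lemma 2.4 to the vectors $\mathbb EX_a-\mathbf 1/K$. For these,

$$\Lambda=\frac IK-\frac{\mathbf 1\mathbf 1^\top}{K^2},\qquad\Sigma_{\mathcal D}=\frac A{M\ell^2}-\frac{\mathbf 1\mathbf 1^\top}{K^2}.$$

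Adding the terms with $a=b$ gives

$$\mathbb EZ_rZ_r^\top=\frac{(\Gamma_r^\top\Gamma_r)^{-1}}{(c_dt)^2}-\frac{1-\kappa}KI-\frac{\kappa}{M\ell^2}A.$$

Thus the matrices $\hat A_r-A$ are martingale differences.

A report has density at most $2$ relative to the uniform law on its sphere, and $\|\Gamma_r^+\|\le1/\sigma$. Hence $\langle x,X_a\rangle$ has sub-Gaussian norm at most $C\|x\|/(\sigma\epsilon_0)$. Conditioning on $S$ and then using Lemma A.1 gives the same bound for $\langle x,Z_r\rangle$.

It follows that $x^\top(\hat A_r-A)x'$ is conditionally sub-exponential. Bernstein's inequality for martingales gives, with probability at least $1-2e^{-u}$,

$$|x^\top(\hat A-A)x'|\le\eta\|x\|\|x'\|\big(\sqrt{u/R}+u/R\big),\qquad\eta=\frac{CM\ell^2}{\kappa\sigma^2\epsilon_0^2}\ge\ell.\tag{A.9}$$

The same holds for $\hat A'$ conditionally on the first half of the rounds. The hypothesis on $R$ says that $R\ge C'\eta^2\log(K/\beta)/\ell$ for a large constant $C'$.

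First take $x=x'=\mathbf 1_J$ and $u=3\ell\log(K/\beta)$, with a union bound over all $\ell$-sets $J$. With probability at least $1-\beta/2$, all these errors are at most $\ell^2/10$. The true grouping is then feasible in Step 3. Any feasible partition satisfies $\sum_{m'}|\hat J_m\cap J_{m'}|^2\ge0.8\ell^2$ for each $m$. So each $\hat J_m$ shares at least $0.8\ell$ cohorts with some true block, and different $m$ give different blocks. Relabel so that this block is $J_m$.

Now $e_i^\top A\mathbf 1_{\hat J_m}$ is at least $0.8\ell$ if $i\in J_m$, and at most $0.2\ell$ otherwise. Apply (A.9) to $\hat A'$ for these $KM$ pairs with $u=3\log(K/\beta)$. With probability at least $1-\beta/2$, all these errors are at most $\ell/10$, and the output is correct. ∎

*Proof of Theorem 4.3(b).* Suppose first that the sphere randomizer is used with orthonormal inputs $g_i$. The functions $\operatorname{sign}\langle v,g_i\rangle$ are then orthonormal under the uniform law.

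In any partition of the pool, the mean report density of a silo is $1+t\sum_ip_i\operatorname{sign}\langle v,g_i\rangle$, where $0\le p_i\le1/\ell$ and $\sum_ip_i=1$. The density of $\nu$ is at least $1-t\ge1/2$. Hence $\|\bar h_m-\bar h_{m'}\|^2\le C\epsilon_0^2/\ell$. Also $n-B\ge\ell/2$.

By Theorem 4.2(b), every swap has $\mathrm D_\alpha\le\alpha\rho$ for $1<\alpha\le cN$, with $\rho=C\epsilon_0^4/(N^2\ell)$. For an arbitrary randomizer, Theorem 4.2(a) gives the same with $\rho=C\epsilon_0^4/N^2$.

Fix a base grouping with $1,2\in J_1$. For each $j\notin J_1$, exchange cohorts $1$ and $j$. This gives $K-\ell\ge K/2$ groupings, which are distinct because the block containing cohort $2$ determines $j$. Each is $s=N/K$ swaps away from the base.

Since $K\ge C$, Lemma A.2 applies with $\alpha=2$. It bounds the one-round Kullback–Leibler divergence to the base by $2s^2\rho$. By the chain rule, the divergence after $R$ adaptive rounds is at most $2Rs^2\rho$. Fano's inequality gives

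$$\frac12\le\frac{2Rs^2\rho+\log2}{\log(K/2)}.$$

Substituting the two values of $\rho$ proves both claims. ∎

### A.5 PROOF OF THE HIDING CHARACTERIZATION

*Proof of Theorem 4.4.* If the $\xi_j$ are i.i.d., the law of the sampled multiset of records does not depend on the arrangement. Neither does the law of the view.

For the converse, use $N$-ary randomized response on distinct records. Its stochastic matrix $W$ is invertible. Let $G$ be the probability generating function of the record multiplicities. The generating function of the report counts is $x\mapsto G(Wx)$. The set $W(0,1)^N$ is open and $G$ is analytic on $(0,1)^N$, so the law of the view determines $G$. Invariance under all arrangements therefore makes $\xi$ exchangeable.

The multiplicities in one silo are independent of all the others. By exchangeability, $\xi_E$ is independent of $\xi_{[N]\setminus E}$ for every $n$-set $E$. Given $j$, choose $n$-sets $E,E'$ with $E\setminus E'=\{j\}$, which is possible because $N>n$. Then $\xi_j$ is independent of $\xi_{E'}$, and hence of $\xi_{E\setminus\{j\}}$. Since $\xi_E$ is independent of the rest, $\xi_j$ is independent of all other coordinates jointly. This holds for every $j$, so the coordinates are independent. By exchangeability they are identically distributed. ∎
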